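\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, algorithm, algpseudocode, hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\allowdisplaybreaks

\title{On tEFX Allocations of Small Additive Chores\\ under Bounded Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-freeness up to transferring any chore (tEFX), which Yin and Mehta introduced as a relaxation of envy-freeness up to any chore (EFX). We prove that an exact, complete tEFX allocation exists for any number $n$ of additive agents when the chores are small and the agents' total disagreement is bounded. Call the least cost that any agent assigns to a chore its base cost. We require that no agent's total cost exceeds $D$ times the total base cost, for some integer $D$, and that no chore carries more than a $(8n^2D)^{-38}$ fraction of the total base cost. The allocation is computed in polynomial time. Individual costs may be zero or differ by arbitrary factors. In particular, if each agent's highest and lowest costs differ by a factor of at most $\rho$, then a tEFX allocation exists once the number of chores exceeds a polynomial in $n$ and $\rho$. The same statements are false for EFX for every $n\geq4$.
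\end{abstract}

\section{Introduction}

Dividing work fairly is as common a task as dividing property. In its discrete form, a set $M$ of $m$ indivisible chores must be assigned to a set $N$ of $n$ agents, and agent $i$ measures the burden of a bundle by a cost function $c_i$. Envy cannot always be avoided, as a single chore shows. The question is how little envy can be guaranteed.

\paragraph{Envy-freeness up to \textit{any} chore (EFX)} This notion, adapted from Caragiannis et al.\ \cite{CKM}, asks that an agent's envy vanish when any one chore is deleted from her bundle. For additive costs it can be achieved when the agents rank the chores identically \cite{LLW} or when $m\leq 2n$ \cite{KMS}, and it can always be approximated within a factor of two \cite{GM}. However, He and Tao \cite{HT} showed that for every $n\geq4$ some additive instance has no EFX allocation. A general exact guarantee must therefore use a weaker notion.

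\paragraph{Envy-freeness up to \textit{transferring} any chore (tEFX)} Yin and Mehta \cite{YM} proposed moving the deleted chore to the envied bundle. For additive costs, EFX bounds an agent's envy by her cheapest chore, and tEFX bounds it by twice that amount. They proved existence for three agents, two of whom are additive and $2$-ratio-bounded, meaning that their highest cost is at most twice their lowest. Later work established the following.
\begin{itemize}
\item For three agents, one additive $2$-ratio-bounded agent suffices, and this extends to three groups of identical agents \cite{AADM}.
\item For three additive agents, some allocation gives each agent either proportionality or the tEFX guarantee \cite{ACGMM}.
\item For goods, the analogous notion can be achieved if the nonzero values of each good agree within a factor of two and only positively valued goods are transferred \cite{BKP}. It can also be achieved if the total variation distance between valuations is small compared with the least valuable good \cite{GMP}.
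\end{itemize}
To our knowledge, the existence of tEFX allocations for any number of additive agents is open.

\paragraph{Instances with many items} Envy-free allocations of sufficiently many chores exist with high probability under independent random costs \cite{MS}. They also exist, under a divisibility condition, when items come in many copies and distinct groups of agents are sufficiently dissimilar \cite{GMV,GMP}. These results rely on differences between the agents or on exact repetition of the items. A worst-case instance need offer neither. Small chores also make the target smaller, since the envy that tEFX permits shrinks with the cheapest chore in a bundle.

\subsection{Our Contributions}

Let $p(e)=\min_i c_i(e)$ be the \emph{base cost} of a chore $e$. The total base cost $p(M)$ is the least social cost of any allocation.

\paragraph{Existence of a tEFX allocation for small chores} Suppose that costs are additive, that $c_i(M)\leq D\,p(M)$ for every agent and an integer $D\geq1$, and that $p(e)\leq(8n^2D)^{-38}p(M)$ for every chore. Then a complete tEFX allocation exists and can be found in polynomial time (Theorem~\ref{thm:main}).

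The first condition concerns totals only. If every $c_i(M)$ is normalized to one, it says that the least social cost is at least $1/D$. The second asks each chore to be small for just one agent. The agents may be identical, nearly identical or far apart, and a chore may be free for one agent and expensive for another.

\paragraph{Arbitrary ratio bounds, and a separation from EFX} For every integer $\rho\geq1$, any $n$ additive $\rho$-ratio-bounded agents have a tEFX allocation once $m\geq\rho(8n^2\rho)^{38}$ (Theorem~\ref{thm:ratio}). Thus the ratio two in earlier work is no barrier in large additive instances. A simple padding of the example in \cite{HT} shows that both theorems fail for EFX for every $n\geq4$ (Proposition~\ref{prop:efx}).

We do not settle tEFX for all additive instances. Unlike \cite{YM,AADM}, we also require every agent to be additive. The exponent $38$ has not been optimized.

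\section{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\geq2$. All cost functions are nonnegative and additive, and $p$ is extended additively to sets. An \emph{allocation} $X=(X_1,\dots,X_n)$ of a set of chores is a partition of that set. It is \emph{complete} if the set is $M$. The \emph{envy} of $i$ towards $j$ is $c_i(X_i)-c_i(X_j)$.

\begin{definition}
An allocation $X$ is \emph{EFX} if $c_i(X_i\setminus e)\leq c_i(X_j)$ for all $i\neq j$ and $e\in X_i$. It is \emph{tEFX} if $c_i(X_i\setminus e)\leq c_i(X_j\cup e)$ for all such $i,j,e$, that is, if every pair $(i,j)$ satisfies
\begin{equation}\label{eq:tefx}
c_i(X_i)-c_i(X_j)\leq 2c_i(e)\qquad\text{for all }e\in X_i.
\end{equation}
\end{definition}

Neither notion changes when a cost function is multiplied by a positive constant. We will use three elementary tools. The first is the standard rounding of a vertex of a linear program; see \cite{GMP} for a similar use.

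\begin{lemma}\label{lem:split}
Let $Q$ be a nonempty set of chores, and let $x_1,\dots,x_k\geq0$ sum to one, where $k\leq n$. There is a partition $Q^1,\dots,Q^k$ of $Q$ such that, for all $i\in N$ and all $j$,
\[
|c_i(Q^j)-x_jc_i(Q)|\leq n^2\max_{e\in Q}c_i(e).
\]
\end{lemma}

\begin{proof}
Consider the polytope of all $y\geq0$ with $\sum_j y_{ej}=1$ for each $e\in Q$ and $\sum_e c_i(e)y_{ej}=x_jc_i(Q)$ for all $i,j$. It contains the point $y_{ej}=x_j$. A vertex has at most $|Q|+n^2$ nonzero coordinates, so it splits at most $n^2$ chores. Assign these arbitrarily.
\end{proof}

The second is the classical construction of envy-eliminating payments \cite{Ara,HS}.

\begin{lemma}\label{lem:pay}
Suppose that at most $n$ agents with cost functions $f_i$ hold bundles among which all envy is at most $\eta$. The bundles can be permuted so that, with $Y_i$ the new bundle of $i$, there are numbers $\pi_j\in[0,n\eta]$ satisfying
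\[
f_i(Y_i)+\pi_i\leq f_i(Y_j)+\pi_j\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
Choose the permutation that minimizes $\sum_i f_i(Y_i)$, and let $g_i=f_i(Y_i)-\min_j f_i(Y_j)$. Comparison with the original assignment gives $\sum_i g_i\leq n\eta$. Give the arc $(i,j)$ weight $f_i(Y_i)-f_i(Y_j)\leq g_i$. By minimality, no cycle has positive weight. Let $\pi_j$ be the largest weight of a path ending at $j$, including the trivial path. Then $0\leq\pi_j\leq n\eta$ and $\pi_j\geq\pi_i+f_i(Y_i)-f_i(Y_j)$.
\end{proof}

The third rounds payments to integers with a margin of $1/n$.

\begin{lemma}\label{lem:round}
Let $\pi_1,\dots,\pi_k\in\mathbb R$ and $z_1,\dots,z_k\in\{0,1\}$, where $k\leq n$. There are integers $m_j$ and a real number $\tau$ with
\[
\pi_j+\tau-z_j\;\leq\; m_j\;\leq\;\pi_j+\tau-z_j+1-\tfrac1n\qquad\text{for all }j.
\]
These inequalities persist if one integer is added to $\tau$ and to every $m_j$.
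\end{lemma}

\begin{proof}
The points $-\pi_j$ leave a gap of length at least $1/k$ on the circle $\mathbb R/\mathbb Z$. Hence they lie in an arc $[\tau,\tau+1-1/n]$. Choose $m_j$ so that $m_j+z_j-\pi_j$ lies in this interval.
\end{proof}

\section{Technical Overview}

We would like to use chores as money in Lemma~\ref{lem:pay}. For each agent we find many \emph{tokens}, which are chores of almost the same cost to her, and take this cost as her unit. We then separate a set of \emph{residual} chores of small total base cost, so that every other chore costs each agent at least one unit. The holder of a bundle without residual chores can tolerate two units of envy. The other bundles are \emph{marked}, and we will make their holders envy-free.

Two marked bundles need not be balanceable against each other. We therefore gather the residual chores into piles such that each agent finds at most one marked bundle competitive. The other chores, apart from the tokens we keep, are distributed in blocks of decreasing size. Each block removes the rounding error of the previous one, and the envy falls to polynomially many units.

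Tokens remove the remaining envy, but every kept token must be allocated, and one agent's token may be expensive for another. We split the agents into a group $U$, whose members nearly agree on one currency, and a group $V$, whose members find that currency more costly. As in \cite{GMP}, a difference in preferences creates slack. This slack lets each agent in $V$ take as many of her own tokens as she needs, while $U$ absorbs the surplus.

Inside $U$ the number of tokens is fixed, and rounding leaves fewer than $|U|$ of them over. An approximate treatment of these last tokens would give a factor slightly above two in~\eqref{eq:tefx}. We place them with a variant of top-trading envy-cycle elimination \cite{BSV,LLW}, in which an agent evaluates a marked bundle as if her cheapest token had already been added. If she still prefers it, she can take it with the token. If she prefers an unmarked bundle, her comparison is exactly the tEFX inequality. A final round of picking distributes the reserved tokens without spoiling either comparison.

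\section{tEFX Existence for Small Chores}

\begin{algorithm}[t]
\caption{Constructing a tEFX Allocation of Small Chores}
\begin{algorithmic}[1]
\Require Additive cost functions satisfying Assumptions~\ref{as:dis} and~\ref{as:small}.
\Ensure A complete tEFX allocation.
\State Form blocks of decreasing base cost and select tokens (Lemmas~\ref{lem:blocks} and~\ref{lem:tokens}).
\State Split the agents into $U$ and $V$, and decide which tokens to keep.
\State Allocate everything except the kept tokens (Proposition~\ref{prop:base}).
\State Give the agents of $V$ tokens from their own stocks (Proposition~\ref{prop:V}).
\State Allocate all remaining tokens within $U$ (Proposition~\ref{prop:U}).
\end{algorithmic}
\end{algorithm}

Fix an integer $D\geq1$. We make two assumptions.

\begin{assumption}[Bounded disagreement]\label{as:dis}
$c_i(M)\leq D\,p(M)$ for every $i\in N$.
\end{assumption}

\begin{assumption}[Small chores]\label{as:small}
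$p(e)\leq(8n^2D)^{-38}\,p(M)$ for every $e\in M$.
\end{assumption}

\begin{theorem}\label{thm:main}
Every additive instance satisfying Assumptions~\ref{as:dis} and~\ref{as:small} has a complete tEFX allocation. For rational costs, one can be computed in polynomial time.
\end{theorem}

If $p(M)=0$, then all costs vanish and there is nothing to prove. Otherwise, scale all costs by a common factor so that $p(M)=1$. Put
\begin{gather*}
R=8n^2D,\quad E=4n^2R,\quad G=2R^2,\quad K=8n^4EG,\quad H=16n^4K^2G,\quad L=8n^3R^2H^2,\\
\delta=\frac1{2nK},\qquad \sigma=\frac{\delta}{2n^2},\qquad \gamma=\frac1{2nH},\qquad \varepsilon=R^{-38}.
\end{gather*}
Then $\gamma\leq\sigma\leq\delta$, and $p(e)\leq\varepsilon$ for all $e$. Using $L=2^{37}n^{35}R^{18}$ and $n^2\leq R/8$, we obtain
\begin{equation}\label{eq:par}
128\,n^2RL\,\varepsilon\leq1,\qquad\qquad \frac{\sigma H}{2n}=2KG.
\end{equation}

\subsection{Selecting the Tokens}

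Call a chore $e$ \emph{regular} if $p(e)>0$ and $c_i(e)\leq Rp(e)$ for all $i$. Any other chore has $p(e)\leq\sum_i c_i(e)/R$. Hence the irregular chores have total base cost at most $nD/R=1/(8n)$.

\begin{lemma}\label{lem:blocks}
There are $t\geq0$, numbers $\varepsilon=s_0\geq\dots\geq s_{t+1}>0$, and disjoint sets $Q_0,\dots,Q_{t+1}$ of regular chores such that, with $s=s_t$:
\begin{enumerate}
\item[(a)] $s/2\leq p(e)\leq s_j$ for all $j$ and $e\in Q_j$;
\item[(b)] $p(Q_j)\geq Ls_{j-1}$ for $j\geq1$;
\item[(c)] $p(Q_0)\geq1-\frac1{8n}-9L\varepsilon$ and $p(Q_1\cup\dots\cup Q_{t+1})\leq9L\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the regular chores by nonincreasing base cost. Let $S$ be the shortest suffix with $p(S)\geq8L\varepsilon$, which exists by~\eqref{eq:par}. Then $p(S)\leq9L\varepsilon$. Let $Q_0$ be the rest of the list.

Cut consecutive blocks from the front of $S$. Block $Q_j$ is the shortest next run with $p(Q_j)\geq Ls_{j-1}$, and $s_j$ is its largest base cost. Thus $p(Q_j)\leq2Ls_{j-1}$. Stop after $Q_{t+2}$ for the first $t\geq0$ with $s_{t+2}\geq s_t/2$.

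If we have not stopped after $Q_j$, then $s_h\leq2^{-\lfloor h/2\rfloor}\varepsilon$ for all $h\leq j$, so $\sum_{h\leq j}s_h\leq4\varepsilon$. The unused part of $S$ then has base cost at least $8L\varepsilon-2L\sum_{h<j}s_h\geq2Ls_j$, so the next block exists. Blocks are nonempty, and therefore the process stops. Every chore preceding $Q_{t+2}$ has base cost at least $s_{t+2}\geq s/2$. All three claims follow.
\end{proof}

\begin{lemma}\label{lem:tokens}
There are numbers $u_i\in[s/2,Rs]$, subsets $Q'_j\subseteq Q_j$, and sets $F_1,\dots,F_n$ of $2H$ chores each, all these sets being disjoint, with the following properties. Write $d_i=c_i/u_i$ and $F=\bigcup_iF_i$.
\begin{enumerate}
\item[(a)] $p(Q'_0)\geq1-\frac1{4n}$, and $p(Q'_j)\geq Ls_{j-1}/2$ for $j\geq1$.
\item[(b)] $1\leq d_i(e)\leq G$ for all $e\in F$, and $d_i(e)\leq1+\gamma$ for all $e\in F_i$.
\item[(c)] $d_i(e')\geq d_i(e)$ for all $e'\in\bigcup_jQ'_j$ and $e\in F_i$.
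\end{enumerate}
\end{lemma}

\begin{proof}
Remove chores from $Q_0\cup\dots\cup Q_{t+1}$ in phases. In one phase, each agent in turn picks her $2H$ cheapest remaining chores. The first $nR/\gamma$ phases remove $4n^3RH^2=L/(2R)$ chores. The block $Q_{t+1}$ has at least $L$ chores, each costing every agent at most $Rs$. Thus, throughout these phases, each agent's least remaining cost lies in $[s/2,Rs]$, and every pick costs its picker at most $Rs$.

An agent's least remaining cost never decreases. Since $(1+\gamma)^{R/\gamma}\geq2^R>2R$, it grows by a factor above $1+\gamma$ in fewer than $R/\gamma$ phases. Hence in one of the first $nR/\gamma$ phases this happens to no agent. Stop after that phase. Let $u_i$ be $i$'s least remaining cost at its start, let $F_i$ be her picks in it, and let $Q'_j$ be what remains of $Q_j$.

The picking rule gives (c), and the choice of phase gives $d_i\geq1$ on $F$ and $d_i\leq1+\gamma$ on $F_i$. A picked chore has base cost at most $Rs$, so it costs any agent $i$ at most $R^2s\leq Gu_i$. All picks together have base cost at most $Ls/2$. Since $s\leq s_{j-1}$ for $1\leq j\leq t+1$ and $10L\varepsilon\leq1/(8n)$, part (a) follows.
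\end{proof}

The chores of $F$ are the \emph{tokens}. Each agent fixes a strict order of the tokens consistent with her costs, and ``cheapest'' refers to this order. Let her \emph{reserve} $T_i$ consist of her $n$ cheapest tokens in $F$. Reserves of different agents may overlap. Each token in $T_i$ has $d_i$-cost at most $1+\gamma$.

\subsection{Splitting the Agents}

Choose a set $A\subseteq F_1$ of $H$ tokens that avoids all reserves. Let $\alpha_i=d_i(A)/H-1\geq0$. Since $\alpha_1\leq\gamma\leq\sigma$, one of the $n$ intervals $(j\sigma,(j+1)\sigma]$, $1\leq j\leq n$, contains no $\alpha_i$. Write it as $(a,a+\sigma]$, so that $a\leq n\sigma$, and set
\[
U=\{i:\alpha_i\leq a\},\qquad V=\{i:\alpha_i>a+\sigma\},\qquad k=|U|,\qquad q=\Big\lfloor\Big(1+a+\frac\sigma2\Big)\frac Hk\Big\rfloor .
\]
Agent $1$ belongs to $U$, while $V$ may be empty.

For $i\in U$, at most $aH/\delta\leq H/(2n)$ tokens of $A$ have $d_i$-cost above $1+\delta$. As $H/2\geq K$, we can choose $C\subseteq A$ with $|C|=K$ and
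\begin{equation}\label{eq:C}
1\leq d_i(e)\leq1+\delta\qquad\text{for all }i\in U,\ e\in C.
\end{equation}
For each $j\in V$, choose a \emph{stock} $A_j\subseteq F_j$ of $q+2nE$ tokens that avoids all reserves. This is possible because $q\leq3H/2$ and $2nE+n^2\leq H/2$. Let $T=\bigcup_{i\in U}T_i$.

The \emph{kept tokens} are those of $A$, $T$ and the stocks. A chore is \emph{clean} if it is a kept token or lies in some $Q'_j$. All other chores are \emph{residual}, and they form a set $Z$ with $p(Z)\leq1/(4n)$. A bundle is \emph{marked} if it meets $Z$. We write $z(W)=1$ if $W$ is marked and $z(W)=0$ otherwise. Lemma~\ref{lem:tokens}(b) and (c) give two facts:
\begin{enumerate}
\item[(F1)] Every clean chore has $d_i$-cost at least $1$ for every agent $i$.
\item[(F2)] Every clean chore outside $T_i$ costs agent $i$ at least as much as every token of $T_i$.
\end{enumerate}

\subsection{The Base Allocation}

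\begin{proposition}\label{prop:base}
All chores except the kept tokens have an allocation $Y$ such that, for every agent $i$:
\begin{enumerate}
\item[(a)] $d_i(Y_i)\leq d_i(Y_j)+E$ for all $j$;
\item[(b)] at most one marked bundle $Y_j$ satisfies $d_i(Y_j)<d_i(Y_i)+L$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first gather $Z$ into piles. Let $\hat c_i=c_i/c_i(Q'_0)$, and note that $c_i(Q'_0)\geq1/2$. For a set $S$, put $o(S)=\min_i\hat c_i(S)$. Say that $i$ is \emph{near} $S$ if $\hat c_i(S)\leq o(S)+1/(4n^2)$.

Start with at most $n$ nonempty piles, grouping the chores of $Z$ by an agent who attains their base cost. The sum of $o$ over the piles is at most $2p(Z)\leq1/(2n)$. While some agent is near two piles, merge them. Each merge increases the sum by at most $1/(2n^2)$. At the end the sum is at most $1/n$, and each agent is near at most one pile.

Give each pile to an agent who attains its value of $o$. These agents are distinct, since each is near her pile. Let $Z_j$ be the pile of agent $j$, possibly empty, and put
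\[
\theta=\frac{1+\sum_jo(Z_j)}{n},\qquad x_j=\theta-o(Z_j).
\]
The $x_j$ are nonnegative and sum to one. We have $\hat c_i(Z_j)+x_j\geq\theta$ for all $i,j$, with equality when $i=j$. Split $Q'_0$ by Lemma~\ref{lem:split} with shares $x_j$, and add the $j$-th part to $Z_j$. In the original costs, all envy is now at most $2n^2Rs_0=Es_0/2$.

Next add $Q'_1,\dots,Q'_{t+1}$ in order. Suppose that all envy is at most $Es_{h-1}/2$ before $Q'_h$ is added. Under the costs $c_i/c_i(Q'_h)$, it is at most $E/L\leq1/n^2$ by Lemma~\ref{lem:tokens}(a). Lemma~\ref{lem:pay} gives a permutation and payments in $[0,1/n]$. Raise the payments by a common amount until they sum to one. Adding these fractions of $Q'_h$ to the bundles would remove all envy. After rounding by Lemma~\ref{lem:split}, all envy is therefore at most $2n^2Rs_h=Es_h/2$. At the end it is at most $Es/2\leq Eu_i$, which proves (a).

For (b), let $\theta_i=\theta\,c_i(Q'_0)$. The bundle first given to $i$ now costs her at most $\theta_i+n^2R\varepsilon+9RL\varepsilon$. Hence
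\[
c_i(Y_i)\leq\theta_i+3n^2R\varepsilon+9RL\varepsilon.
\]
A marked bundle whose pile she is not near costs her at least $\theta_i+1/(8n^2)-n^2R\varepsilon$. By~\eqref{eq:par}, the difference is at least $1/(8n^2)-10RL\varepsilon\geq RL\varepsilon\geq Lu_i$.
\end{proof}

\subsection{Allocating the Tokens}

From now on all costs and envy are measured by the functions $d_i$. Each group keeps the base bundles of its members. It may permute them and add tokens to them, but never splits them. We first aim for the following property.

\begin{definition}
The bundles of a group are \emph{nearly tEFX} if all envy within the group is at most $3$, and~\eqref{eq:tefx} holds for every pair in the group whose bundles are not both marked.
\end{definition}

\subsubsection*{Case 1: the group $V$}

\begin{proposition}\label{prop:V}
The base bundles of $V$ can be permuted, and each $j\in V$ given at least $q$ tokens from $A_j$, so that the resulting bundles $X_j$ are nearly tEFX and satisfy $d_j(X_j)\leq d_j(Y_j)+q+3nE+1$.
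\end{proposition}

\begin{proof}
Assume that $V\neq\emptyset$. Lemma~\ref{lem:pay} gives permuted bundles $Y'_j$ and payments $\pi_j\in[0,nE]$. In particular, $d_j(Y'_j)\leq d_j(Y_j)+nE$. Apply Lemma~\ref{lem:round} with $z_j=z(Y'_j)$, shifting so that $\min_jm_j=q$. Then $m_j\leq q+nE+2\leq|A_j|$. Form $X_j$ by adding $m_j$ tokens of $A_j$ to $Y'_j$. These cost agent $j$ at most $m_j+2H\gamma=m_j+1/n$, which gives the bound on $d_j(X_j)$.

Let $\ell_i=d_i(Y'_i)+\pi_i+\tau$. For $i,j\in V$, we have
\[
d_i(X_j)\geq\ell_i-z_j\qquad\text{and}\qquad d_i(X_i)\leq\ell_i+1-z_i.
\]
So all envy is at most $2$. By (F1), this suffices when $X_i$ is unmarked. If $X_i$ is marked and $X_j$ is not, the envy is at most $0$.
\end{proof}

\subsubsection*{Case 2: the group $U$}

At most $2n^2E$ stock tokens are unused. Add them all to one base bundle of $U$. Split $A\setminus C$ among the $k$ base bundles of $U$ by Lemma~\ref{lem:split}, with equal shares. Envy within $U$ is now at most
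\begin{equation}\label{eq:Uenvy}
E+2n^2G+2n^2EG\leq4n^2EG=\frac{K}{2n^2}.
\end{equation}
Only the disjoint sets $C$ and $T$ remain unallocated.

\begin{proposition}\label{prop:U}
These $k$ bundles can be permuted within $U$, and all of $C\cup T$ added to them, so that the resulting bundles $X_j$ are nearly tEFX.
\end{proposition}

\begin{proof}
By~\eqref{eq:Uenvy}, Lemma~\ref{lem:pay} gives permuted bundles $Y'_j$ and payments $\pi_j\in[0,K/(2n)]$. Apply Lemma~\ref{lem:round} with $z_j=z(Y'_j)$, shifting so that
\[
\sum_{j\in U}m_j=K+|T|-r\qquad\text{with }0\leq r<k.
\]
The $m_j$ have average at least $K/n-1$ and differ by at most $K/(2n)+2$. Hence each is at least $n$. Since $|T|\leq kn$, we also have $\sum_j(m_j-n)\leq K$. Add $m_j-n$ tokens of $C$ to $Y'_j$, and call the results the \emph{working bundles}. The remaining tokens form a \emph{pool} of size $kn+r$. The pool contains $T$, and its other tokens lie in $C$.

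Let $\ell_i=d_i(Y'_i)+\pi_i+\tau$. Every working bundle $W$ satisfies
\begin{equation}\label{eq:low}
d_i(W)\geq\ell_i-n-z(W).
\end{equation}
By~\eqref{eq:C}, the working bundle initially held by $i$ also satisfies
\begin{equation}\label{eq:init}
d_i(W)\leq\ell_i-n+1-z(W)-\tfrac1n+\delta K.
\end{equation}

\emph{Serving rounds.} Initially all agents of $U$ and all working bundles are active. Let $f_i$ denote $i$'s cheapest token currently in the pool. Her \emph{adjusted cost} for a working bundle $W$ is
\[
v_i(W)=d_i(W)+z(W)\,d_i(f_i).
\]
Repeat the following $r$ times. Every active agent points to the holder of an active bundle of least adjusted cost to her. Take a cycle of pointers, possibly a loop, and give each agent on it the bundle she chose. Select one agent $i$ on the cycle. She takes $f_i$ from the pool, and she and her bundle become inactive. We call both \emph{served}.

Fewer than $n$ tokens leave the pool in these rounds. Thus $f_i\in T_i$ and $1\leq d_i(f_i)\leq1+\delta$ throughout. For an active agent $i$ holding $W$, consider
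\[
v_i(W)-d_i(f_i)=d_i(W)-(1-z(W))\,d_i(f_i).
\]
This quantity does not increase when she trades. It does not increase when the pool shrinks either, since $d_i(f_i)$ can only rise. By~\eqref{eq:init}, it starts at most at $\ell_i-n-1/n+\delta K$. The working bundle $W_i$ that she finally holds, not counting a token taken on being served, therefore satisfies
\begin{equation}\label{eq:up}
d_i(W_i)\leq\ell_i-n+1-z(W_i)-\tfrac1n+\delta(K+1).
\end{equation}

\emph{Final picks.} Exactly $kn$ tokens remain. The served agents, followed by the unserved agents, each pick their $n$ cheapest remaining tokens. This defines the bundles $X_i$.

We claim that every pick costs its picker at most $1+\delta$. Each agent takes all that remains of her own reserve, since it consists of her $n$ cheapest tokens. Suppose that $i$ is about to pick and $w$ agents follow her. The pool has $n(w+1)$ tokens. None lies in the reserve of an earlier picker, and at most $nw$ lie in the reserves of later pickers. Hence at least $n$ lie in $T_i\cup C$, which proves the claim.

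\emph{Fairness.} Let $h_j=1-z(X_j)$ if $j$ was served, and $h_j=-z(X_j)$ otherwise. Since $\delta(K+n+2)\leq1/n$, inequalities~\eqref{eq:low} and~\eqref{eq:up} give
\[
d_i(X_j)\geq\ell_i+h_j\qquad\text{and}\qquad d_i(X_i)\leq\ell_i+1+h_i.
\]
The envy of $i$ towards $j$ is therefore at most $1+h_i-h_j\leq3$.

Suppose first that $i$ is unserved or $j$ is served. Then the envy is at most $1-z(X_i)+z(X_j)$. If $X_i$ is unmarked, this is at most $2$, and (F1) gives~\eqref{eq:tefx}. If $X_i$ is marked and $X_j$ is not, it is at most $0$.

It remains to treat a served $i$ and an unserved $j$. Let $f$ be the token $i$ took on being served. The bundle $W_j$ was active at that moment, so
\[
d_i(W_i)+z(W_i)\,d_i(f)\leq d_i(W_j)+z(W_j)\,d_i(f).
\]
Agent $i$ made her final picks before $j$, so they cost her no more than $j$'s picks do. It follows that
\begin{equation}\label{eq:exact}
d_i(X_i)-d_i(X_j)\leq\big(1-z(X_i)+z(X_j)\big)\,d_i(f).
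\end{equation}
If $X_i$ is marked and $X_j$ is not, the right side is zero. If $X_i$ is unmarked, then $f$ is a cheapest chore of $X_i$ for agent $i$. Indeed, $W_i$ consists of clean chores outside $T_i$, so (F2) applies to them, and her final picks were in the pool when she chose $f$. Thus~\eqref{eq:exact} gives~\eqref{eq:tefx}.
\end{proof}

\subsection{Combining the Groups}

Every chore has now been allocated. Two kinds of comparison remain: those between the groups, and those between two marked bundles.

\begin{proposition}\label{prop:cross}
If $i$ and $j$ belong to different groups, then $d_i(X_i)\leq d_i(X_j)$.
\end{proposition}

\begin{proof}
Let $b_i=\min_{h\in N}d_i(Y_h)$, so that $d_i(Y_i)\leq b_i+E$. By~\eqref{eq:par}, $\sigma H/(2k)\geq2KG$.

Suppose that $i\in U$ and $j\in V$. Agent $i$'s envy towards the final bundle built from $Y_i$ is at most $3$. Besides $Y_i$, that bundle contains a share of $A\setminus C$, at most $2n^2E$ stock tokens, and at most $K+n^2$ tokens of $C\cup T$. Hence
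\begin{align*}
d_i(X_i)&\leq3+b_i+E+(1+a)\frac Hk+(2n^2+2n^2E+K)G\\
&\leq b_i+(1+a)\frac Hk+2KG-1\;\leq\; b_i+q\;\leq\; d_i(X_j),
\end{align*}
where the second inequality uses~\eqref{eq:Uenvy}.

Suppose that $i\in V$ and $j\in U$. Proposition~\ref{prop:V} gives $d_i(X_i)\leq b_i+q+K$. Also $d_i(A\setminus C)\geq(1+a+\sigma)H-KG$, so
\[
d_i(X_j)\geq b_i+(1+a+\sigma)\frac Hk-KG-n^2G\geq b_i+q+(K-n^2)G\geq b_i+q+K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{thm:main}]
By Propositions~\ref{prop:V}, \ref{prop:U} and~\ref{prop:cross}, all envy in $X$ is at most $3$, and~\eqref{eq:tefx} holds unless both bundles are marked. Suppose that $X_i$ is marked. There are $2nH$ tokens, so comparison with the final bundle built from $Y_i$ gives
\[
d_i(X_i)\leq d_i(Y_i)+2nHG+3<d_i(Y_i)+L.
\]
The base bundle inside $X_i$ is therefore the one exception allowed by Proposition~\ref{prop:base}(b). Every other marked bundle costs $i$ at least $d_i(Y_i)+L$, so she does not envy it. Thus $X$ is tEFX.
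\end{proof}

\subsection{Time Complexity of the Algorithm}

Since $p(M)=1$ and $p(e)\leq\varepsilon$, we have $m\geq1/\varepsilon$, so the integer parameters are all at most $m$. There are at most $m$ blocks and $m$ picking phases, and fewer than $n$ merges and serving rounds. Lemma~\ref{lem:split} requires a vertex of a linear program, and Lemma~\ref{lem:pay} requires a minimum-cost matching and a shortest-path computation. Each is used $O(m)$ times. Their inputs are computed afresh from costs of sets of chores, so the bit lengths stay polynomial. The remaining steps are sorting and greedy selection. This completes the proof of Theorem~\ref{thm:main}.

\section{tEFX and EFX for Ratio-bounded Cost Functions}

An additive cost function is \emph{$\rho$-ratio-bounded} if its chore costs are positive and the largest is at most $\rho$ times the smallest.

\begin{theorem}\label{thm:ratio}
Let $\rho\geq1$ be an integer. If $n$ agents have additive $\rho$-ratio-bounded cost functions and $m\geq\rho(8n^2\rho)^{38}$, then a complete tEFX allocation exists. For rational costs, it can be computed in polynomial time.
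\end{theorem}

\begin{proof}
Scale each cost function so that its smallest chore cost is $1$. All costs and base costs then lie in $[1,\rho]$. Hence $c_i(M)\leq\rho m\leq\rho\,p(M)$ and $p(e)\leq(\rho/m)\,p(M)$. Theorem~\ref{thm:main} applies with $D=\rho$.
\end{proof}

For EFX, a large number of chores does not help.

\begin{proposition}\label{prop:efx}
For every $n\geq4$ there is an integer $\rho$ such that some instances with $n$ additive $\rho$-ratio-bounded agents and arbitrarily many chores have no complete EFX allocation.
\end{proposition}

\begin{proof}
He and Tao \cite[Theorem~1]{HT} construct, for every $n\geq4$, an additive instance with positive costs and no complete EFX allocation. Let $M_0$ be its set of chores, and fix $B>\max_ic_i(M_0)$. Add $hn$ chores that cost $B$ to everyone. The ratio bound is the same for all $h\geq1$.

Suppose that the enlarged instance has a complete EFX allocation. If the new chores are not divided equally, some agent has at least $h+1$ of them and another has at most $h-1$. After deleting one new chore, the first agent has cost at least $hB$, while the other bundle costs her less than $hB$. This violates EFX. So everyone has exactly $h$ new chores. Their costs cancel in every comparison, and the allocation restricted to $M_0$ is EFX, a contradiction.
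\end{proof}

For large $h$, these instances satisfy the hypotheses of Theorem~\ref{thm:ratio}, and after scaling those of Theorem~\ref{thm:main}. Thus tEFX cannot be replaced by EFX in either theorem.

\section{Conclusion and Future Work}

We have established the following for additive agents.
\begin{enumerate}
\item For any number of agents, a complete tEFX allocation exists and can be computed efficiently when disagreement is bounded and base costs are small, as in Assumptions~\ref{as:dis} and~\ref{as:small}.
\item For every ratio bound, a polynomial number of chores guarantees tEFX. For $n\geq4$ and a suitable ratio bound, no number of chores guarantees EFX.
\end{enumerate}

The main open question is whether every additive instance has a tEFX allocation. Our proof needs many tokens, so it says nothing about bundles of only a few chores. Two intermediate goals are to make the threshold in Theorem~\ref{thm:ratio} linear in $n$ for fixed $\rho$, and to allow one agent with an arbitrary monotone cost function, as in \cite{YM}.

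\end{document}
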